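\documentclass[a4paper,12pt]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\Yildirim}{Y{\i}ld{\i}r{\i}m}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of the Characterization of Exact RLT Relaxations of Nonconvex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit a theorem of Qiu and \Yildirim{} on the relaxation of a quadratic program obtained from the reformulation-linearization technique (RLT). For a problem with a finite optimal value, it states that the relaxation is exact if and only if a point on a minimal face of the feasible region lifts to an optimal solution of the relaxation. We derive this theorem from a single inequality: if each slack at one feasible point is at most $\kappa \geq 1$ times the corresponding slack at another, then the excess of the objective function over the RLT bound is at most $\kappa^2$ times as large. The proof is self-contained. It needs neither the Frank-Wolfe theorem nor an analysis of the active constraints of the relaxation. We then show that the same argument applies to polynomial objective functions and RLT relaxations of every level.
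\end{abstract}

\section{Introduction} \label{intro}

Consider the quadratic program
\[
\textrm{(QP)} \quad \ell^* = \inf\limits_{x \in \R^n} \left\{q(x): x \in F\right\},
\]
whose objective function and feasible region are
\begin{eqnarray}
q(x) & = & \textstyle\frac{1}{2} x^T Q x + c^T x, \label{def_q} \\
F & = & \left\{x \in \R^n: G^T x \leq g, \quad H^T x = h \right\}. \label{def_F}
\end{eqnarray}
The data consist of a symmetric matrix $Q \in \R^{n \times n}$ together with $c \in \R^n$, $G \in \R^{n \times m}$, $g \in \R^m$, $H \in \R^{n \times p}$, and $h \in \R^p$. The function $q$ need not be convex. The polyhedron $F$ may be unbounded and may have no vertices.

The reformulation-linearization technique (RLT)~\cite{SA99} multiplies the inequality constraints in pairs, multiplies the equality constraints by the variables, and treats each product $x_i x_j$ as a new variable $X_{ij}$. The outcome is a linear program in $(x,X)$ with optimal value $\ell^*_R \leq \ell^*$. It is called \emph{exact} when the two values agree.

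Qiu and \Yildirim{}~\cite[Proposition 5.1]{QY} characterized exactness. If $\ell^*$ is finite, the relaxation is exact precisely when it has an optimal solution $(v,vv^T)$ with $v$ on a minimal face of $F$, and every point of that face then solves (QP). The purpose of this paper is to give a simpler proof of this theorem. We make three contributions:

\begin{enumerate}
\item We prove an inequality that compares the values of $q - \ell^*_R$ at any two feasible points in terms of their slacks.

\item We deduce the full theorem from this inequality and the ratio test. No other result is invoked, and the existence of an optimal solution of (QP) comes out of the proof.

\item We observe that the proof also bounds the gap of an inexact relaxation and extends to higher-level RLT relaxations.
\end{enumerate}

After discussing earlier work in Section~\ref{lit_rev} and fixing notation in Section~\ref{notation}, we record a consequence of the ratio test in Section~\ref{Sec2}. The inequality is established in Section~\ref{Sec3} and the theorem in Section~\ref{Sec4}. Section~\ref{Sec5} treats higher levels, and Section~\ref{Sec6} contains some final comments.

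\subsection{Literature Review} \label{lit_rev}

This section describes the earlier proofs and the origins of the ideas that we use.

RLT relaxations were developed for polynomial programs in~\cite{ST92} and for general quadratic programs in~\cite{ST95} (see also the monograph~\cite{SA99}). For box constraints, the exactness characterization was first obtained in~\cite[Proposition 4.2 and Corollary 4.3]{QYbox}. That proof combines the convex underestimator induced by the relaxation with first-order optimality conditions.

For general polyhedra, the only proof known to us is that of~\cite{QY}. It starts from an optimal solution $\hat x$ of (QP), which exists by the Frank-Wolfe theorem~\cite{FW56}: a quadratic function that is bounded below on a nonempty polyhedron attains its infimum there. The constraints are then partitioned into active and inactive ones. Block matrix identities, modeled on an earlier analysis of the vertices of the relaxation, show that $(\hat x, \hat x \hat x^T)$ can be moved slightly both toward and away from a suitable point $(v,vv^T)$. The argument is repeated to handle the remaining points of the minimal face.

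We borrow from~\cite{QY} the idea of moving along the line through two lifted points. The difference is that we read feasibility directly from the slacks. This removes the partition and the matrix identities. It also gives an explicit step length, so that the starting point need not be optimal and the Frank-Wolfe theorem becomes unnecessary.

A related observation is due to Lasserre~\cite{Las02}. On the dual side, an RLT bound is certified by a nonnegative combination of products of constraints, as in Handelman's theorem~\cite{Han88}. Lasserre used such certificates to show that these relaxations cannot be exact if, for instance, a nonconstant objective function has a global minimizer in the interior of the feasible region. Our Lemma~\ref{comparison} may be regarded as a quantitative, primal form of that observation. Finally, Lemma~\ref{ratio_test} is the textbook procedure for reaching a basic feasible solution, run in whichever of the two directions gives the shorter step. We claim no originality for it.

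\subsection{Notation} \label{notation}

We write $\cS^n$ for the space of real symmetric $n \times n$ matrices and $\langle U, V \rangle = \textrm{trace}(U^T V)$ for its inner product. Vectors and matrices are compared entry by entry. Subscripts refer to components and superscripts enumerate vectors. The \emph{slack vector} of $x \in \R^n$ is
\[
r(x) = g - G^T x \in \R^m.
\]

\section{Preliminaries} \label{Sec2}

In this section, we prove the only polyhedral result that we need.

The \emph{faces} of $F$ are the nonempty sets of the form $\{x \in F: r_j(x) = 0,~j \in \mathbf{J}\}$, where $\mathbf{J} \subseteq \{1,\ldots,m\}$ (see, e.g.,~\cite[Chapter 8]{Sch86}). There are finitely many of them. A face is \emph{minimal} if it contains no other face. The smallest face that contains a given $x \in F$ is
\[
F_x = \left\{y \in F: r_j(y) = 0 \textrm{ whenever } r_j(x) = 0\right\}.
\]

\begin{lemma} \label{ratio_test}
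Let the polyhedron $F$ in \eqref{def_F} be nonempty.
\begin{enumerate}
\item[(i)] The slack vector is constant on each minimal face of $F$.
\item[(ii)] For each $x \in F$, some point $v$ on a minimal face of $F$ satisfies $r(v) \leq 2^m r(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x \in F$. If $r$ is constant on $F_x$, then $F_y = F_x$ for each $y \in F_x$, so $F_x$ is minimal.

Otherwise, pick $y \in F_x$ with $w = r(y) - r(x) \neq 0$. Let $i$ minimize $r_j(x)/|w_j|$ over the indices $j$ with $w_j \neq 0$. Then, $r_i(x) > 0$ since $y \in F_x$. Set $t = -r_i(x)/w_i$ and $x' = x + t(y - x)$. We have $H^T x' = h$, $r(x') = r(x) + t w$, and $|t w_j| \leq r_j(x)$ for each $j$. Therefore,
\[
0 \leq r(x') \leq 2 r(x), \qquad r_i(x') = 0 < r_i(x).
\]
Thus, $x' \in F$ and $F_{x'} \subsetneq F_x$, so $F_x$ is not minimal. This proves (i), because a minimal face equals $F_x$ for each of its points $x$.

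The step from $x$ to $x'$ keeps every zero slack and creates a new one. After at most $m$ steps, we therefore reach a minimal face, which proves (ii).
\end{proof}

\section{A Comparison Property of RLT Relaxations} \label{Sec3}

In this section, we state the relaxation and establish the inequality behind the proof.

As in~\cite{QY}, the relaxation of (QP) is the linear program
\[
\textrm{(RLT)} \quad \ell^*_R = \inf\limits_{x \in \R^n, X \in \cS^n} \left\{\textstyle\frac{1}{2}\langle Q, X \rangle + c^T x : (x,X) \in \cF\right\},
\]
with feasible region
\begin{equation} \label{def_cF}
\cF = \left\{(x,X) \in \R^n \times \cS^n: \begin{array}{rcl}
H^T x - h & = & 0 \\
H^T X - h x^T & = & 0 \\
g - G^T x & \geq & 0\\
G^T X G - G^T x g^T - g x^T G + g g^T & \geq & 0
\end{array}
\right\}.
\end{equation}
For $x \in F$, the four left-hand sides in \eqref{def_cF}, evaluated at $(x,xx^T)$, are equal to
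\begin{equation} \label{lifted_slacks}
0, \qquad 0, \qquad r(x), \qquad r(x) r(x)^T.
\end{equation}
Hence, $(x,xx^T) \in \cF$. Its objective function value is $q(x)$, so that
\begin{equation} \label{lower_bound}
\ell^*_R \leq \ell^* \leq q(x), \quad x \in F.
\end{equation}

We can now compare the values of $q$ at two feasible points.

\begin{lemma} \label{comparison}
Let $\ell^*_R$ be finite. If $x \in F$, $y \in F$, and $\kappa \geq 1$ satisfy $r(y) \leq \kappa\, r(x)$, then
\[
q(y) - \ell^*_R \leq \kappa^2 \left(q(x) - \ell^*_R\right).
\]
\end{lemma}
\begin{proof}
Let $\theta > \kappa^2$ and consider the affine combination
\[
(z,Z) = \frac{\theta\, (x,xx^T) - (y,yy^T)}{\theta - 1}.
\]
The left-hand sides in \eqref{def_cF} are affine functions. By \eqref{lifted_slacks}, their values at $(z,Z)$ are
\[
0, \qquad 0, \qquad \frac{\theta\, r(x) - r(y)}{\theta - 1}, \qquad \frac{\theta\, r(x) r(x)^T - r(y) r(y)^T}{\theta - 1}.
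\]
The last two are nonnegative since $0 \leq r(y) \leq \kappa\, r(x)$. Therefore, $(z,Z) \in \cF$, and its objective function value $(\theta q(x) - q(y))/(\theta - 1)$ is at least $\ell^*_R$. Equivalently, $q(y) - \ell^*_R \leq \theta \left(q(x) - \ell^*_R\right)$. It remains to let $\theta$ decrease to $\kappa^2$.
\end{proof}

\section{Exact RLT Relaxations} \label{Sec4}

In this section, we combine the two lemmas to prove the theorem of Qiu and \Yildirim{}~\cite[Proposition 5.1]{QY}.

\begin{proposition} \label{exactness}
Let $F$ be nonempty and let $\ell^*$ be finite. We have $\ell^*_R = \ell^*$ if and only if (RLT) has an optimal solution $(v,vv^T)$ in which $v$ belongs to a minimal face of $F$. For any such $v$, every point of that minimal face is an optimal solution of (QP).
\end{proposition}
\begin{proof}
Suppose that $\ell^*_R = \ell^*$. Choose points $v^1,\ldots,v^s$, one from each minimal face of $F$. For each $x \in F$, Lemma~\ref{ratio_test} yields an index $i$ with $r(v^i) \leq 2^m r(x)$. By \eqref{lower_bound} and Lemma~\ref{comparison},
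\begin{equation} \label{key}
0 \leq \min\limits_{i = 1,\ldots,s} q(v^i) - \ell^*_R \leq 4^m \left(q(x) - \ell^*_R\right), \quad x \in F.
\end{equation}
The infimum of the right-hand side over $F$ is zero. Therefore, $q(v^i) = \ell^*_R$ for some $i$, i.e., $(v^i, v^i (v^i)^T)$ is an optimal solution of (RLT).

Conversely, let $(v,vv^T)$ be optimal for (RLT), with $v$ on a minimal face of $F$. Then, $q(v) = \ell^*_R$, and \eqref{lower_bound} gives $\ell^*_R = \ell^*$. Any $y$ on the same minimal face satisfies $r(y) = r(v)$ by Lemma~\ref{ratio_test}~(i). Lemma~\ref{comparison} with $\kappa = 1$ then gives $q(y) \leq q(v) = \ell^*$.
\end{proof}

We remark that Lemma~\ref{ratio_test} serves only to avoid the Frank-Wolfe theorem. If that theorem is granted, as in~\cite{QY}, then Lemma~\ref{comparison} alone suffices. Indeed, let the relaxation be exact and let $x$ be optimal for (QP). Each $y \in F_x$ satisfies $r(y) \leq \kappa\, r(x)$ for all large $\kappa$, so $q = \ell^*_R$ on $F_x$. This face contains a minimal face, and is itself minimal if $x$ lies on one. The forward implication and the last assertion follow at once.

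The proof above also gives information about inexact relaxations.

\begin{corollary} \label{gap}
Let $F$ be nonempty and let $\ell^*_R$ be finite. Then, $q$ is constant on each minimal face of $F$. The smallest of these constants, denoted by $\ell_V$, satisfies
\[
4^{-m} \left(\ell_V - \ell^*_R\right) \leq \ell^* - \ell^*_R \leq \ell_V - \ell^*_R.
\]
\end{corollary}
\begin{proof}
For two points on the same minimal face, Lemma~\ref{ratio_test}~(i) allows us to apply Lemma~\ref{comparison} with $\kappa = 1$ in both directions. This gives the first assertion. The derivation of \eqref{key} used only the finiteness of $\ell^*_R$, and taking the infimum over $x \in F$ gives the left inequality. The right one holds because $\ell^* \leq \ell_V$.
\end{proof}

\section{Implications on Higher-Level RLT Relaxations} \label{Sec5}

Qiu and \Yildirim{}~\cite[Section 7]{QY} ask what becomes of their results at higher levels of the RLT. In this section, we show that the exactness characterization is unchanged.

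Let $k \geq 2$, let $\cP_k$ be the space of real polynomials on $\R^n$ of degree at most $k$, and allow the objective function $q$ in (QP) to be any member of $\cP_k$. Assigning a new variable to each monomial amounts to choosing a linear functional $L$ on $\cP_k$. The relaxation of level $k$ is
\[
\textrm{(RLT}_k\textrm{)} \quad \ell^*_k = \inf \left\{L(q): L \in \cF_k\right\},
\]
where $\cF_k$ consists of the linear functionals $L$ such that
\[
\begin{array}{rcll}
L(1) & = & 1, & \\
L\left(\pi \cdot (H^T x - h)_i\right) & = & 0, & \quad \pi \in \cP_{k-1}, \quad i = 1,\ldots,p, \\
L\left(r_{j_1} \cdots r_{j_d}\right) & \geq & 0, & \quad 1 \leq d \leq k, \quad j_1,\ldots,j_d \in \{1,\ldots,m\}.
\end{array}
\]
For $k = 2$, these are the constraints in \eqref{def_cF}. The role of the lifted point $(v,vv^T)$ is played by the evaluation functional $L_v$, defined by $L_v(\pi) = \pi(v)$.

\begin{proposition} \label{higher}
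Let $q \in \cP_k$, let $F$ be nonempty, and let $\ell^*$ be finite. We have $\ell^*_k = \ell^*$ if and only if $L_v$ is an optimal solution of (RLT$_k$) for some $v$ on a minimal face of $F$. For any such $v$, we have $q = \ell^*$ on that minimal face.
\end{proposition}
\begin{proof}
Since $L_x \in \cF_k$ for each $x \in F$, \eqref{lower_bound} holds with $\ell^*_k$ in place of $\ell^*_R$. Let $x$, $y$, and $\kappa$ be as in Lemma~\ref{comparison}, and let $\theta > \kappa^k$. A product of at most $k$ slacks at $y$ is at most $\theta$ times the same product at $x$. Therefore, $(\theta L_x - L_y)/(\theta - 1) \in \cF_k$. Evaluating this functional at $q$ gives Lemma~\ref{comparison} with $\ell^*_k$ and $\kappa^k$ in place of $\ell^*_R$ and $\kappa^2$. The proof of Proposition~\ref{exactness} now applies with $2^{km}$ in place of $4^m$.
\end{proof}

Here, it matters that no minimizer is assumed to exist, because the Frank-Wolfe theorem fails for general polynomials. A well-known example is $x_1^2 + (x_1 x_2 - 1)^2$, whose infimum over $\R^2$ is zero and is not attained. By Proposition~\ref{higher}, a problem with a finite but unattained optimal value has no exact RLT relaxation at any level.

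\section{Concluding Remarks} \label{Sec6}

We obtained the characterization of exact RLT relaxations from two facts. Every feasible point can be moved to a minimal face while its slacks grow by at most a fixed factor, and the excess of the objective function over the RLT bound then grows by at most the square of that factor.

The constant $4^m$ in Corollary~\ref{gap} comes from the shortest argument, and we made no attempt to optimize it. Any finite constant is enough for the exactness characterization.

\end{document}
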